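# Variable-Metric Algorithms with Random Trial Steps: Polynomial Bounds for Nondifferentiable Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uryas'ev proposed adapting the metric of a subgradient method by a second gradient method that acts on matrices. We show that, with Gaussian trial steps, suitable stepsizes, and a known bound on the distance to a solution, this idea gives a complexity that is polynomial in the dimension $n$ and polylogarithmic in the accuracy and the conditioning. The main result concerns the version that only ranks its trial points, which is the exponential natural evolution strategy (xNES). For any fixed monotone rank weights, it finds with high probability an $\epsilon$-minimizer of a Lipschitz convex function with bounded level sets in $\tilde O(n^3)$ evaluations. If the weights are strictly monotone, the values may carry adversarial errors of size $\epsilon/\tilde O(n)$. Two variants need no growth assumption and have bounds linear in $\log(1/\epsilon)$, up to iterated logarithms. One uses $\tilde O(n^2)$ subgradients. The other uses $\tilde O(n^3)$ comparisons, requires a sign condition on the weights, and also covers continuous quasiconvex functions whose level surfaces have measure zero.

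**Key Words.** Nonsmooth optimization, variable-metric algorithms, natural evolution strategies, oracle complexity, inexact function values.

## 1. Introduction

The cost of the subgradient method grows polynomially with the conditioning of the problem. Space dilation makes this dependence logarithmic, as the ellipsoid method shows (Refs. 1, 2), but its matrix update comes from a special geometric construction.

Uryas'ev (Ref. 3) suggested a more general principle. One regards the value of the objective after a trial step as a function of the matrix, and makes a gradient step in that matrix. He proved convergence theorems and observed good behavior on ill-conditioned nonsmooth problems, but obtained no rate for them. For smooth functions, the principle now has a complexity theory (Ref. 4). The question considered here is whether a gradient method in the matrix can remove the effect of conditioning from a general nonsmooth convex problem.

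With a Gaussian trial step, this becomes a basic question of derivative-free optimization. The exponential natural evolution strategy xNES (Ref. 5), and the rank-$\mu$ update of CMA-ES (Ref. 6), are simultaneous gradient methods in the mean and the covariance (Ref. 7). Linear convergence of evolution strategies has been proved with a fixed or uniformly conditioned covariance, at a rate that depends on the function (Ref. 8). Analyses in which the covariance is freely learned have concentrated on functions with ellipsoidal level sets (Refs. 9, 10). A recent treatment from the viewpoint of stochastic optimization is Ref. 11. We know of no earlier bound for these strategies on general nonsmooth convex functions that is polynomial in the dimension and in the logarithms of the accuracy and the conditioning.

We prove the following results. In each of them, a bound on the distance to a minimizer is given, the stepsizes are prescribed, and the guarantee concerns the best trial point. The symbol $\tilde O$ hides powers of logarithms.

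(i) With subgradients, $\tilde O(n^2)$ iterations suffice for every finite convex function that has a minimizer (Theorem 3.1). This short argument shows the mechanism.

(ii) The main result is Theorem 4.1. The unmodified xNES iteration, with any fixed monotone weights, needs $\tilde O(n^3)$ evaluations for convex functions that satisfy a power growth condition. All Lipschitz convex functions with bounded level sets satisfy it.

(iii) Suppose that the weights satisfy one sign condition, and halve the stepsize for the volume. Then the bound is linear in $\log(1/\epsilon)$, up to iterated logarithms. It holds for continuous quasiconvex functions whose level surfaces have measure zero (Theorem 5.1).

(iv) A Lipschitz convex function on a known convex body can be minimized to accuracy $O(\epsilon)$ from $\tilde O(n^3)$ values with arbitrary errors of size $\epsilon/\tilde O(n)$ (Corollary 6.1).

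For errors of size $\epsilon/n$, the bounds known to us are $\tilde O(n^{4.5})$ evaluations by simulated annealing (Ref. 12) and $\tilde O(n^3)$ quantum queries (Ref. 13). Thus (iv) attains the quantum bound with a classical algorithm, at an error level smaller by logarithmic factors. For small $\epsilon$, the level $\epsilon/n$ is the limit for polynomial algorithms, up to logarithmic factors (Ref. 14).

The final volume argument in our proofs is that of the ellipsoid method. The closest earlier technique is the bandit algorithm of Lattimore and György (Ref. 15; see also Ref. 16). It updates a Gaussian by gradient and Hessian estimates and follows the distance to the minimizer in the current metric. It uses numerical values of the function, and its bounds are polynomial in $1/\epsilon$. The new ingredients here are an inequality for a single convex level set (Lemma 4.2) and a lower bound on the progress made from ranks alone.

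Our stepsizes are smaller than those used in practice. We do not treat the evolution paths of CMA-ES or the deterministic trial steps of Ref. 3. When the values are very accurate, cutting-plane methods need only $\tilde O(n^2)$ of them (Ref. 17; see Ref. 18 for comparisons).

## 2. Outline of the Approach

Consider the problem
$$f(x)\to\min_{x\in R^n},\tag{1}$$
where $f$ is continuous and has a minimizer $x^*$. Put $f^*=f(x^*)$, and let $U(t)$ be the closed ball of radius $t$ about $x^*$. Throughout, we are given a point $x^0$, a failure probability $\alpha\in(0,1)$, an accuracy $\epsilon>0$, and radii $0<r\le R$ such that
$$\|x^0-x^*\|\le R,\qquad f\le f^*+\epsilon\ \text{ on } U(r).\tag{2}$$
For an $L$-Lipschitz function, one can take $r=\min\{R,\epsilon/L\}$. We write
$$\Lambda_0=\log(32R/r).$$

The state of an algorithm is a point $x^s$ and a nonsingular matrix $B^s$. Its trial points are $y=x^s+B^s\xi$, where $\xi$ has the standard Gaussian distribution $\gamma$. A trial point with $f(y)\le f^*+\epsilon$ is called a *hit*. We denote the standard normal density and distribution function by $\phi$ and $\Phi$.

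If $f$ is convex and $g\in\partial f(y)$, then $(g,g\xi^T)$ is a subgradient of the function $(x,B)\mapsto f(x+B\xi)$. This is the formula of Ref. 3, with a random vector in place of the previous subgradient. In Section 3, both variables follow it in the metric $BB^T$.

The subgradient can also be dispensed with. For a bounded measurable function $\psi$, consider $E\psi(f(x+Ba+Be^M\xi))$ as a function of a vector $a$ and a symmetric matrix $M$. Its gradients at zero are
$$E[\psi(f(y))\,\xi],\qquad E[\psi(f(y))\,(\xi\xi^T-I)].$$
In Section 4, these are estimated with a nonincreasing $\psi$ determined by the ranks of a few trial points.

The analysis uses an ellipsoid of radius $D=\tilde O(n)$ in the current metric, much larger than the cloud of trial points. We show that it keeps containing $n+1$ fixed near-minimizers. A step in the matrix can push these points outward. If the step in $x$ is more than $D$ times larger, by a logarithmic factor, it compensates for this effect.

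All the algorithms start from $B^0=(4R/D)I$. With $e_j$ the coordinate vectors, define
$$z_0=x^*,\qquad z_j=x^*+(r/2)e_j\quad(1\le j\le n),\qquad v_j^s=(B^s)^{-1}(z_j-x^s).$$
By (2), $f(z_j)\le f^*+\epsilon$ and $\|v_j^0\|<D/2$.

**Lemma 2.1.** If $\|v_j^s\|\le 2D$ for all $j$, then
$$\log|\det B^s/\det B^0|\ge -n\Lambda_0.$$

**Proof.** The $j$th column of $(B^s)^{-1}B^0$ is $8R(v_j^s-v_0^s)/(Dr)$. Its norm is at most $32R/r$. Apply Hadamard's inequality. □

Given $T\ge2$, we call a vector $\xi$ *regular* at iteration $s$ if
$$\|\xi\|\le\sqrt n+T,\qquad |\langle\xi,v_j^s\rangle|\le T\|v_j^s\|,\quad j=0,\dots,n.$$
The Gaussian tail bounds give, conditionally on the past,
$$P(\xi\text{ is not regular})\le(2n+3)e^{-T^2/2}\le5ne^{-T^2/2}.\tag{3}$$

## 3. Convergence with Subgradients

**Algorithm 3.1.**

Step 1. Set $s=0$ and $B^0=(4R/D)I$.

Step 2. Draw $\xi$, and compute $g\in\partial f(x^s+B^s\xi)$. If $g=0$, stop. Otherwise, set
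$$u=(B^s)^Tg/\|(B^s)^Tg\|,\qquad\tau=\langle u,\xi\rangle.$$

Step 3. If $\tau<1$, leave the point and the matrix unchanged. Otherwise, set
$$x^{s+1}=x^s-\frac{B^su}{1+\lambda\tau},\qquad
B^{s+1}=(1+\lambda\tau)^{1/(2n)}\Big(B^s-\frac{\lambda B^su\xi^T}{1+\lambda\tau}\Big).$$

Step 4. Increase $s$ by one, and go to Step 2.

**Theorem 3.1.** Let $f$ be convex and satisfy (2). Put
$$\ell=\log(n\Lambda_0/\alpha),\qquad T=7\sqrt\ell,\qquad D=16nT,\qquad\lambda=1/(DT).$$
With probability at least $1-\alpha$, Algorithm 3.1 produces a hit within
$$S=\lceil1000\,n^2T^2\Lambda_0\rceil$$
iterations.

**Proof.** Suppose that the trial point $y$ is not a hit. In the coordinates $\xi$, the set $\{f\le f(y)\}$ lies in the halfspace $\langle u,\cdot\rangle\le\tau$. Hence
$$\langle u,v_j^s\rangle\le\tau,\qquad F(f(y))\le\Phi(\tau),\tag{4}$$
where $F$ is the conditional distribution function of $f(y)$. The variable $F(f(y))$ stochastically dominates a uniform variable. So, with conditional probability at least $1-\Phi(1)>1/7$, an iteration gives a hit or has $\tau\ge1$.

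Consider an iteration with $\tau\ge1$, no hit, a regular $\xi$, and $\|v\|\le D$, where $v=v_j^s$. Since
$$\Big(I-\frac{\lambda u\xi^T}{1+\lambda\tau}\Big)^{-1}=I+\lambda u\xi^T,$$
we have
$$v_j^{s+1}=(1+\lambda\tau)^{-1/(2n)}(v+hu),\qquad h=1+\lambda\langle\xi,v\rangle\in[0,2].$$
Regularity also gives $\lambda\tau\le1$. By (4) and the identity $\lambda D^2=16n$,
$$\|v+hu\|^2\le D^2+8\tau=D^2\Big(1+\frac{\lambda\tau}{2n}\Big)\le D^2(1+\lambda\tau)^{1/n}.$$
Thus $\|v_j^{s+1}\|\le D$. In the same iteration, $\log\det B$ decreases by $\frac12\log(1+\lambda\tau)\ge\lambda/4$.

If all vectors are regular and there is no hit, Lemma 2.1 allows at most
$$4n\Lambda_0/\lambda=64n^2T^2\Lambda_0<S/14$$
iterations with $\tau\ge1$. By (3) and the Chernoff bound, the probability of no hit is at most
$$5nSe^{-T^2/2}+e^{-S/56}.$$
This is less than $\alpha$, because $\ell>1$ and $5nS\le3\cdot10^5\alpha e^{4\ell}$. □

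## 4. Convergence with Comparisons

Fix $N\ge2$ and weights
$$w_1\ge\dots\ge w_N,\qquad\sum_kw_k=0,\qquad\sum_k|w_k|=1.\tag{5}$$
The last condition is only a normalization. The simplest choice is $N=2$, $w=(1/2,-1/2)$.

**Algorithm 4.1.**

Step 1. Set $s=0$ and $B^0=(4R/D)I$.

Step 2. Draw independent vectors $\xi_1,\dots,\xi_N$. Arrange them as $\xi_{(1)},\dots,\xi_{(N)}$ in increasing order of the observed values at $x^s+B^s\xi_i$, breaking ties arbitrarily.

Step 3. Set
$$d=\sum_kw_k\xi_{(k)},\qquad G=\sum_kw_k\xi_{(k)}\xi_{(k)}^T,$$
$$x^{s+1}=x^s+\rho B^sd,\qquad B^{s+1}=B^s\exp(\lambda G).\tag{6}$$

Step 4. Increase $s$ by one, and go to Step 2.

This is xNES (Ref. 5), with equal learning rates for scale and shape. Since $G$ has rank at most $N$, an iteration takes $O(n^2)$ operations.

We allow the observed value $\tilde f(y)$ to satisfy only
$$|\tilde f(y)-f(y)|\le\delta\max\{\epsilon,\ f(y)-f^*\}.\tag{7}$$
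The errors may depend on the entire history and on the current trial points.

We assume that, for some $q\ge1$,
$$U(\theta r)\subset\{f\le f^*+\theta^q\epsilon\}\subset U(\theta R),\qquad\theta\ge1.\tag{8}$$
An $L$-Lipschitz convex function satisfies (8) with $q=1$ and $r=\epsilon/L$, as soon as $\{f\le f^*+\epsilon\}\subset U(R)$. A maximum of finitely many strongly convex quadratics satisfies (8) with $q=2$ and suitable radii.

**Theorem 4.1.** For any weights (5) and any $q\ge1$, there is a constant $c>0$, depending only on them, with the following property. Let $f$ be convex and satisfy (2) and (8). Put
$$\Lambda=\log\frac{nR}{c\alpha r},\qquad D=\frac{n\Lambda^{5/2}}{c^2},\qquad
\rho=\frac{c^2}{\Lambda(n+\Lambda^2)},\qquad\lambda=\frac{c^3\rho}{7n\Lambda^4}.$$
Suppose that either $\delta=0$, or the weights are strictly decreasing and $\delta\le c^3/(n\Lambda^3)$. Then, with probability at least $1-\alpha$, Algorithm 4.1 produces a hit within
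$$S=\lceil c^{-7}n^2(n+\Lambda^2)\Lambda^7\rceil$$
iterations. In that event, the trial point with the least observed value satisfies $f\le f^*+2\epsilon$.

We first prove four lemmas. They are used again in Section 5, so they assume only that $f$ is continuous and quasiconvex, and that $\{f=t\}$ has measure zero for each $t>f^*$. Convex functions have these properties.

Put $m=2n+2T^2$. In the lemmas, the parameters, including an auxiliary number $\eta\in(0,1/2]$, are subject to
$$\lambda DT=\eta\rho,\qquad D\ge4nT,\qquad\rho\,(16m+100N^4T^4)\le\eta,\tag{9a}$$
$$e^{T^2/4}\ge10NnSDT/(\alpha\eta).\tag{9b}$$
Note that $m\le DT$, and that $\|\xi\|^2\le m$ for a regular $\xi$. By (3) and (9b), all vectors drawn in $S$ iterations are regular with probability at least $1-\alpha/2$.

**Lemma 4.1.** Let $\xi_1,\dots,\xi_N$ be regular, and let $v=v_j^s$ satisfy $\|v\|\le D$. Let $M$ be either $G$ or $G-(2n)^{-1}(\operatorname{Tr}G)I$, and put $v'=e^{-\lambda M}(v-\rho d)$. Then
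$$\|v'\|^2-\|v\|^2\le-2\rho\langle d,v\rangle-2\lambda\langle v,Mv\rangle+\rho\eta\le D^2/4.\tag{10}$$

**Proof.** Regularity gives
$$\|d\|^2\le m,\qquad|\operatorname{Tr}G|\le m,\qquad\|M\|\le2m,\qquad\|Mv\|\le2\sqrt m\,DT.$$
In particular, $2\lambda\|M\|\le1$, so that $e^{-2\lambda M}\preceq I-2\lambda M+4\lambda^2M^2$. Expand this quadratic form at $v-\rho d$, and use
$$4\lambda\rho\langle d,Mv\rangle\le2\rho^2\|d\|^2+2\lambda^2\|Mv\|^2.$$
The result is
$$\|v'\|^2\le\|v\|^2-2\rho\langle d,v\rangle-2\lambda\langle v,Mv\rangle+6\rho^2\|d\|^2+10\lambda^2\|Mv\|^2.$$
By (9a), the last two terms total at most $16\rho^2m\le\rho\eta$. Finally, $|\langle d,v\rangle|\le DT$ and $|\langle v,Mv\rangle|\le3D^2T^2$. Hence the middle expression of (10) is at most $6\rho DT\le D^2/4$. □

For a vector $v$ and a set $K$, define
$$h_v(\xi)=-\langle\xi,v\rangle-\frac\lambda\rho\big(\langle\xi,v\rangle^2-\|v\|^2\big)+(1+\eta)(\|\xi\|^2-n),$$
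$$A(K,v)=\int_K(n-\langle\xi,\xi-v\rangle)\,d\gamma.$$
The number $A(K,v)$ is the derivative of $\gamma(v+\theta(K-v))$ at $\theta=1$, and it is affine in $v$. Since the weights sum to zero,
$$\sum_kw_kh_v(\xi_{(k)})=-\langle d,v\rangle-\frac\lambda\rho\langle v,Gv\rangle+(1+\eta)\operatorname{Tr}G.\tag{11}$$

**Lemma 4.2.** Let $K$ be a closed convex set with $\gamma(K)=\Phi(a)\in(0,1)$, and put $a_-=\max\{-a,0\}$. Then:

(i) for $v\in K$ with $\|v\|\le D$, we have $A(K,v)\ge0$ and
$$\int_Kh_v\,d\gamma\le-\tfrac12A(K,v)+\eta(1+2a_-);$$

(ii) $A(K,0)\ge a\phi(a)$.

**Proof.** Let $\mu$ be surface measure on $\partial K$, weighted by the Gaussian density. Let $\nu$ be the outer unit normal, which exists $\mu$-almost everywhere. The divergence theorem gives
$$A(K,v)=\int\langle\nu,\xi-v\rangle\,d\mu,\tag{12}$$
$$\int_Kh_v\,d\gamma=\int\Big(1+\frac\lambda\rho\langle\xi,v\rangle\Big)\langle\nu,v\rangle\,d\mu-(1+\eta)A(K,0).\tag{13}$$
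For $v\in K$, the integrand in (12) is nonnegative.

A line crosses $\partial K$ transversally at most twice. Projecting along a unit vector $e$, we therefore get from the area formula, for any measurable $\psi\ge0$,
$$\int\psi(\langle\xi,e\rangle)\,|\langle\nu,e\rangle|\,d\mu\le2\sup_t\psi(t)\phi(t).\tag{14}$$

Let $b$ be the point of $K$ nearest to the origin. If $b\ne0$, then $\gamma(K)\le\Phi(-\|b\|)$. Thus $\|b\|\le a_-$ in all cases. Since $\langle\nu,\xi\rangle\ge\langle\nu,b\rangle$ on $\partial K$, inequality (14) with $\psi=1$ yields
$$\int|\langle\nu,\xi\rangle|\,d\mu\le A(K,0)+2\int|\langle\nu,b\rangle|\,d\mu\le A(K,0)+2a_-.\tag{15}$$

Let $\chi(\xi)$ be $(\lambda/\rho)\langle\xi,v\rangle$, truncated at $\pm(\lambda/\rho)T\|v\|$. By (9a), $|\chi|\le\eta$. Apply (14) with $e$ parallel to $v$ and $\psi(t)=(|t|-T)_+$. It shows that the truncation changes the boundary integral in (13) by at most
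$$(\lambda/\rho)D^2e^{-T^2/2}\le\eta.$$
For the truncated integral, (12) and (15) give
$$\begin{aligned}
\int(1+\chi)\langle\nu,v\rangle\,d\mu
&=\int(1+\chi)\langle\nu,\xi\rangle\,d\mu-\int(1+\chi)\langle\nu,\xi-v\rangle\,d\mu\\
&\le(1+\eta)A(K,0)+2\eta a_--(1-\eta)A(K,v).
\end{aligned}$$
Substitution in (13) proves (i).

For (ii), first let $a\ge0$. Every supporting halfspace of $K$ has measure at least $\Phi(a)$, so $\langle\nu,\xi\rangle\ge a$ on $\partial K$. The Gaussian isoperimetric inequality (Ref. 19) states that $\mu(\partial K)\ge\phi(a)$. Now use (12).

Next, let $a<0$. Ehrhard's inequality (Ref. 20) states that $\Phi^{-1}\circ\gamma$ is concave under Minkowski combinations of convex sets. Hence the smooth function $H(x)=\Phi^{-1}(\gamma(K+x))$ is concave. Among sets of a given measure, a halfspace maximizes $\|\int_K\xi\,d\gamma\|$, so $\|\nabla H(0)\|\le1$. Therefore,
$$A(K,0)=-\Delta(\Phi\circ H)(0)=\phi(a)\big(a\|\nabla H(0)\|^2-\Delta H(0)\big)\ge a\phi(a).\qquad\square$$

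We now pass from one level set to the ranks. Fix an iteration and condition on the past. Let
$$F(t)=P(f(y)-f^*\le t),\qquad p_0=F(\epsilon).$$
The function $F$ is continuous for $t>0$. For $p\in(p_0,1)$, let $K_p$ be a sublevel set of $\xi\mapsto f(x^s+B^s\xi)$ with $\gamma(K_p)=p$. It is convex and contains every $v_j^s$.

Attach a number $u_i$ to each trial point $y_i$. If $y_i$ is not a hit, put $u_i=F(f(y_i)-f^*)$. If it is a hit, draw $u_i$ independently and uniformly from $(0,p_0)$. The $u_i$ are independent and uniform on $(0,1)$. Let $\xi_{[1]},\dots,\xi_{[N]}$ be the vectors in increasing order of $u_i$. When there is no hit, this is the order of the true values.

Define
$$\omega(p)=N(N-1)\sum_{k=1}^{N-1}(w_k-w_{k+1})\binom{N-2}{k-1}p^{k-1}(1-p)^{N-1-k}.$$
Then $0<\omega\le N^2$ on $(0,1)$. If the weights are strictly decreasing, then also $\min_{[0,1]}\omega>0$.

**Lemma 4.3.** Let $h$ satisfy $\int h\,d\gamma=0$ and $\|h\|_{L^2(\gamma)}\le4DT$, and let $|h(\xi)|\le4DT$ for regular $\xi$. Put
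$$X(h)=1_{\{\text{all }\xi_i\text{ regular}\}}\sum_kw_kh(\xi_{[k]})-5N^2DT\,1_{\{\text{some }y_i\text{ is a hit}\}}.$$
Then $|X(h)|\le6N^2DT$, and
$$EX(h)\le\int_{p_0}^1\omega(p)\int_{K_p}h\,d\gamma\,dp+\eta-N^2DTp_0.\tag{16}$$

**Proof.** The first assertion is immediate. Given $(\xi_1,u_1)$, the expected weight of $\xi_1$ is $W(u_1)/N$, where
$$W(p)=N\sum_{k=1}^Nw_k\binom{N-1}{k-1}p^{k-1}(1-p)^{N-k}.$$
Since $W'=-\omega$ and $h$ has mean zero,
$$E\sum_kw_kh(\xi_{[k]})=E[W(u_1)h(\xi_1)]=\int_0^1\omega(p)\,E[h(\xi_1)1_{\{u_1\le p\}}]\,dp.\tag{17}$$
For $p>p_0$, the inner expectation is $\int_{K_p}h\,d\gamma$. The values $p\le p_0$ contribute at most $4N^2DTp_0$.

By the Cauchy–Schwarz inequality, (3), and (9b), inserting the indicator of regularity changes (17) by at most
$$4DT\sqrt N\,\big(5Nne^{-T^2/2}\big)^{1/2}\le\eta.$$
Finally, a hit has probability at least $p_0$. □

For $v=v_j^s$ with $\|v\|\le D$, the function $h_v$ satisfies the assumptions of this lemma, even with $3DT$ in place of $4DT$. We shall also use
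$$\int_0^1\omega(p)\big(1+2\,\Phi^{-1}(p)_-\big)\,dp\le N^2(1+2\phi(0))\le2N^2.\tag{18}$$

**Lemma 4.4.** Let $X^0,\dots,X^{S-1}$ be an adapted sequence with $|X^s|\le9N^2DT$ and $E[X^s\mid\text{past}]\le-2\eta$. With probability at least $1-\alpha/(20n)$,
$$2\rho\sum_{i=s}^{t-1}X^i\le D^2/4-2\rho\eta(t-s),\qquad0\le s<t\le S.\tag{19}$$

**Proof.** Put $\theta=2\eta/(9N^2DT)^2$. Hoeffding's lemma gives
$$E[e^{\theta(X^i+\eta)}\mid\text{past}]\le1.$$
Fix $s$. By the maximal inequality for nonnegative supermartingales and (9a), the probability that (19) fails for some $t$ is at most
$$\exp(-\theta D^2/(8\rho))\le e^{-T^2/4}.$$
Sum over $s$ and use (9b). □

**Proof of Theorem 4.1.** Take $\eta=c/\Lambda$ and $T=7\sqrt\Lambda$. Then $\lambda DT=\eta\rho$ and $S=\lceil D^2/(\rho\eta)\rceil$. The other conditions in (9a) hold for small $c$.

The right side of (9b) is at most $C_Nn^5\Lambda^{13}c^{-10}\alpha^{-1}$, where $C_N$ depends only on $N$. Since $\Lambda\ge\log(1/c)$, this is at most $e^{11\Lambda}$ for small $c$. Thus (9b) holds. For the same reason, we may assume that
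$$\Lambda_0\le\Lambda,\qquad\log(8DR/r)\le3\Lambda.$$

Consider an iteration at which $\|v_j^s\|\le D$ for all $j$.

*Progress from the ranks.* Marginals of log-concave functions are log-concave (Ref. 21). Hence $F$ is log-concave, and so it is locally Lipschitz on $(0,\infty)$. It is also strictly increasing there.

Let $K^t$ be the set $\{f\le f^*+t\}$ in the coordinates $\xi$. Convexity gives
$$K^{\theta t}\subset v_0^s+\theta(K^t-v_0^s),\qquad\theta\ge1.$$
Consequently, $tF'(t)\le A(K^t,v_0^s)$ for almost every $t$.

For $t\ge\epsilon$, each $v_j^s$ is the midpoint of $v_0^s$ and a point of $K^t$. Since $A(K^t,\cdot)$ is affine and nonnegative on $K^t$, we have $A(K^t,v_j^s)\ge A(K^t,v_0^s)/2$. The substitution $p=F(t)$ now gives
$$\int_{p_0}^1\omega(p)A(K_p,v_j^s)\,dp\ge\frac J2,\qquad
J:=\int_\epsilon^\infty tF'(t)^2\,\omega(F(t))\,dt.\tag{20}$$
Here $J$ is finite, because $A(K,v_j^s)$ is bounded uniformly in $K$.

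Suppose that $p_0\le1/4$. Define $t_1,t_2\ge\epsilon$ by $F(t_1)=1/4$ and $F(t_2)=3/4$, and write $t_1=\theta^q\epsilon$. By (8), the trial point lies in $U(\theta R)$ with probability at least $1/4$. In some direction, its standard deviation is $\|B^s\|$. Therefore, $\|B^s\|\le4\theta R$.

With probability at least $3/4$, we have $\|\xi\|\le2\sqrt n$, and then
$$\|y-x^*\|\le\|B^s\|(2\sqrt n+D)\le8\theta RD.$$
By the first inclusion in (8), $t_2/t_1\le(8DR/r)^q$. The Cauchy–Schwarz inequality gives
$$\frac14=\Big(\int_{t_1}^{t_2}F'(t)\,dt\Big)^2\le\log\frac{t_2}{t_1}\int_{t_1}^{t_2}tF'(t)^2\,dt.$$
We have proved that
$$p_0>\frac14\qquad\text{or}\qquad J\ge\frac{\min_{[1/4,3/4]}\omega}{12q\Lambda}.\tag{21}$$

*The errors.* Let $\mathcal T$ be the event that two trial points, neither of them a hit, have values of $\log(f-f^*)$ within $3\delta$ of each other. If there is no hit and $\mathcal T$ does not occur, then (7) implies that the observed order is the true order.

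Above $\log\epsilon$, the variable $\log(f(y)-f^*)$ has density $u\mapsto e^uF'(e^u)$. Bounding the product of two densities by the mean of their squares, and summing over pairs, we obtain
$$P(\mathcal T)\le3N^2\delta\int_\epsilon^\infty tF'(t)^2\,dt.$$
If $\delta=0$, this probability is zero. Otherwise, $\min_{[0,1]}\omega>0$ and $\delta DT\le7c$. In both cases, for small $c$,
$$8DT\,P(\mathcal T)\le J/8.\tag{22}$$

*The potential.* Define
$$V_j^s=\|v_j^s\|^2+\frac{2(1+\eta)\rho}{\lambda}\log\frac{\det B^s}{\det B^0},\qquad
X_j^s=X(h_{v_j^s})+8DT\,1_{\mathcal T}+\frac\eta2.$$
By (6), $v_j^{s+1}=e^{-\lambda G}(v_j^s-\rho d)$, and $\log\det B$ changes by $\lambda\operatorname{Tr}G$.

Suppose that the iteration has regular vectors and no hit. Changing the order of the vectors changes the sum in (11) by at most $8DT$. So Lemma 4.1 yields
$$V_j^{s+1}-V_j^s\le2\rho X_j^s.\tag{23}$$

We always have $|X_j^s|\le9N^2DT$. Combining Lemma 4.2(i) with (16), (18), (20), and (22), we get
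$$E[X_j^s\mid\text{past}]\le-J/8-p_0+3N^2\eta.$$
By (21), this is at most $-2\eta$ when $c$ is small.

*Conclusion.* Let $\sigma$ be the first $s$ such that $\max_j\|v_j^s\|>D$, or a hit occurred before iteration $s$, or $s=S$. For $s\ge\sigma$, put $X_j^s=-2\eta$. With probability at least $1-\alpha$, all vectors are regular and (19) holds for all $n+1$ sequences.

Suppose that, on this event, there is no hit. By (10), $\|v_j^\sigma\|\le2D$ for all $j$. Lemma 2.1 then gives
$$V_j^\sigma\ge\|v_j^\sigma\|^2-3n\Lambda\rho/\lambda=\|v_j^\sigma\|^2-21cD^2\ge\|v_j^\sigma\|^2-D^2/4.$$
Since $V_j^0\le D^2/4$, it follows from (19) and (23) that
$$\|v_j^\sigma\|^2\le3D^2/4-2\rho\eta\sigma,\qquad j=0,\dots,n.$$
This excludes $\max_j\|v_j^\sigma\|>D$. It also excludes $\sigma=S$, since the right side would be negative. Hence a hit occurs.

The observed value at a hit is at most $f^*+(1+\delta)\epsilon$. By (7), any point whose observed value is no larger satisfies
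$$f-f^*\le\epsilon(1+\delta)/(1-\delta)\le2\epsilon.\qquad\square$$

## 5. Linear Rate for Quasiconvex Functions

The growth condition was needed only to bound the progress from below. For suitable weights, Lemma 4.2(ii) provides such a bound directly.

Let $Z_{(1)}\le\dots\le Z_{(N)}$ be the order statistics of $N$ independent standard normal variables. Define
$$\kappa=-\sum_kw_kEZ_{(k)}^2=\int_0^1\omega(p)\,\Phi^{-1}(p)\,\phi(\Phi^{-1}(p))\,dp.\tag{24}$$
The second equality is the calculation (17) for a linear function of one variable. The condition $\kappa>0$ says that $\log\det B$ decreases on average when the objective is linear. For $N=3$, one finds $\kappa=3\sqrt3\,w_2/(2\pi)$. Thus the weights $(1/4,1/4,-1/2)$, which single out the worst of three points, have $\kappa>0$.

**Algorithm 5.1.** Proceed as in Algorithm 4.1, with the matrix update
$$B^{s+1}=B^s\exp\Big(\lambda\Big(G-\frac{\operatorname{Tr}G}{2n}I\Big)\Big).$$

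This is xNES with the learning rate for the scale equal to half of that for the shape.

**Theorem 5.1.** For any weights (5) with $\kappa>0$, there is a constant $c>0$, depending only on the weights, with the following property. Let $f$ be continuous and quasiconvex, let it satisfy (2), and let $\{f=t\}$ have measure zero for each $t>f^*$. Suppose that the comparisons are exact. Put
$$\ell=\log\frac{n\Lambda_0}{c\alpha},\qquad T=7\sqrt\ell,\qquad D=\frac{nT}{c^2},\qquad
\rho=\frac{c^2}{n+\ell^2},\qquad\lambda=\frac{c\rho}{DT}.$$
With probability at least $1-\alpha$, Algorithm 5.1 produces a hit within
$$S=\lceil49\,c^{-7}n^2(n+\ell^2)\,\ell\,\log(32R/r)\rceil$$
iterations.

**Proof.** Take $\eta=c$. Then
$$S=\lceil\Lambda_0D^2/(\rho\eta)\rceil,\qquad\lambda D^2/(n\rho)=1/c.$$
Conditions (9a) hold for small $c$. The right side of (9b) is at most $C_Nn^5\ell^4\Lambda_0c^{-10}\alpha^{-1}\le e^{11\ell}$, so (9b) holds as well.

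Define $\sigma$ as in the preceding proof, and put $h_*(\xi)=\|\xi\|^2-n$. Lemma 4.2(ii), formula (24), and the bound $a\phi(a)\le1/4$ give
$$\int_{p_0}^1\omega(p)\int_{K_p}h_*\,d\gamma\,dp\le-\kappa+N^2p_0/4.\tag{25}$$

Let $s<\sigma$, and suppose that $v=v_j^s$ has $\|v\|\ge D/2$. For small $c$,
$$\beta:=\frac{\lambda\|v\|^2}{2n\rho}-1-\eta\in\Big[1,\frac1{2c}\Big].$$
Since $\beta m\le DT$, Lemma 4.3 applies to $h_v+\beta h_*$. Put
$$X_j^s=X(h_v+\beta h_*)+\eta/2.$$
By Lemma 4.2(i), (16), (18), and (25),
$$E[X_j^s\mid\text{past}]\le-\beta\kappa+3N^2\eta\le-2\eta.$$
If the iteration has regular vectors and no hit, then Lemma 4.1 and (11) give
$$\|v_j^{s+1}\|^2-\|v_j^s\|^2\le2\rho X_j^s.\tag{26}$$
For all other pairs $(s,j)$, put $X_j^s=-2\eta$.

Also put $Y^s=X(h_*)$ for $s<\sigma$, and $Y^s=-2\eta$ for $s\ge\sigma$. By (16) and (25), Lemma 4.4 applies to this sequence too. With probability at least $1-\alpha$, all vectors are regular and (19) holds for all $n+2$ sequences. Suppose that, on this event, there is no hit.

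Assume first that $\|v_j^\sigma\|>D$ for some $j$. Let $s-1$ be the last index before $\sigma$ at which $\|v_j\|<D/2$. It exists because $\|v_j^0\|<D/2$. By (10), $\|v_j^s\|^2\le D^2/2$. Summing (26) from $s$ to $\sigma-1$ and using (19), we obtain $\|v_j^\sigma\|^2\le3D^2/4$, a contradiction.

Thus $\sigma=S$, and $\|v_j^S\|\le D$ for all $j$. Moreover, $Y^s$ equals $\operatorname{Tr}G$ at every iteration. By (19),
$$\log\frac{\det B^S}{\det B^0}=\frac\lambda2\sum_{s<S}Y^s
\le\frac\lambda2\Big(\frac{D^2}{8\rho}-\eta S\Big)
\le-\frac{\lambda\eta S}4\le-\frac{n\Lambda_0}{4c}.$$
For $c<1/4$, this contradicts Lemma 2.1. □

## 6. Constrained Problems with Inexact Values

Let $Q$ be a compact convex set lying between the balls of radii $r_0$ and $R_0$ about the origin. We assume that its Minkowski gauge $p_Q$ can be evaluated without calling the objective.

**Corollary 6.1.** There is an absolute constant $c>0$ with the following property. Let $f$ be convex and $L$-Lipschitz on $Q$, let $0<\epsilon\le LR_0$, and put
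$$\Lambda=\log\frac{27nLR_0^2}{c\alpha\epsilon r_0}.$$
Suppose that the values of $f$ on $Q$ are available with arbitrary errors of size at most
$$\zeta=c^3\epsilon/(2n\Lambda^3).$$
Then $O(n^2(n+\Lambda^2)\Lambda^7)$ evaluations suffice to find, with probability at least $1-\alpha$, a point of $Q$ at which $f\le\min_Qf+2\epsilon$.

**Proof.** We use an extension by the gauge, as in Ref. 16. Subtracting the observed value at the origin, we may assume that $|f|\le2LR_0$ on $Q$. Put $t(y)=\max\{1,p_Q(y)\}$. The function
$$P(y,t)=tf(y/t)+5LR_0(t-1)$$
is jointly convex on the convex set $\{t\ge t(y)\}$. Its first term is $L$-Lipschitz in $y$ and $3LR_0$-Lipschitz in $t$. Hence $P$ increases with $t$.

It follows that $\hat f(y)=P(y,t(y))$ is convex and agrees with $f$ on $Q$. Since $t(y)$ is $(1/r_0)$-Lipschitz, $\hat f$ is $(9LR_0/r_0)$-Lipschitz. With $f^*=\min_Qf$ and $t=t(y)$, we also have
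$$\hat f(y)-f^*\ge\big(f(y/t)-f^*\big)+3LR_0(t-1).\tag{27}$$
Thus $\hat f$ satisfies (2) and (8) with
$$x^0=0,\qquad q=1,\qquad R=3R_0,\qquad r=\epsilon r_0/(9LR_0).$$

One evaluation of $f$ gives $\hat f(y)$ with error at most $t\zeta$. By (27),
$$t\zeta\le2\zeta\max\{1,(\hat f(y)-f^*)/\epsilon\}.$$
So (7) holds with $\delta=c^3/(n\Lambda^3)$. Apply Theorem 4.1 to $\hat f$, with $N=2$ and $w=(1/2,-1/2)$. If $y$ is its output, return $y/t(y)$. By (27), this point has the required accuracy. □

## References

1. Shor, N. Z., *Minimization Methods for Non-Differentiable Functions*, Springer-Verlag, Berlin, Germany, 1985.
2. Nemirovsky, A. S., and Yudin, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, New York, 1983.
3. Uryas'ev, S. P., *New Variable-Metric Algorithms for Nondifferentiable Optimization Problems*, Journal of Optimization Theory and Applications, Vol. 71, pp. 359–388, 1991.
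4. Gao, W., Chu, Y. C., Ye, Y., and Udell, M., *Gradient Methods with Online Scaling*, Proceedings of the Conference on Learning Theory, 2025.
5. Glasmachers, T., Schaul, T., Sun, Y., Wierstra, D., and Schmidhuber, J., *Exponential Natural Evolution Strategies*, Proceedings of the Genetic and Evolutionary Computation Conference, pp. 393–400, 2010.
6. Hansen, N., Müller, S. D., and Koumoutsakos, P., *Reducing the Time Complexity of the Derandomized Evolution Strategy with Covariance Matrix Adaptation (CMA-ES)*, Evolutionary Computation, Vol. 11, pp. 1–18, 2003.
7. Ollivier, Y., Arnold, L., Auger, A., and Hansen, N., *Information-Geometric Optimization Algorithms: A Unifying Picture via Invariance Principles*, Journal of Machine Learning Research, Vol. 18, 2017.
8. Akimoto, Y., Auger, A., Glasmachers, T., and Morinaga, D., *Global Linear Convergence of Evolution Strategies on More than Smooth Strongly Convex Functions*, SIAM Journal on Optimization, Vol. 32, pp. 1402–1429, 2022.
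9. Akimoto, Y., *Analysis of a Natural Gradient Algorithm on Monotonic Convex-Quadratic-Composite Functions*, Proceedings of the Genetic and Evolutionary Computation Conference, 2012.
10. Gissler, A., *Linear Convergence of Evolution Strategies with Covariance Matrix Adaptation*, PhD Thesis, Institut Polytechnique de Paris, 2024.
11. *A Stochastic Optimization Perspective on Evolution Strategies*, Preprint, arXiv:2612.39859.
12. Belloni, A., Liang, T., Narayanan, H., and Rakhlin, A., *Escaping the Local Minima via Simulated Annealing: Optimization of Approximately Convex Functions*, Proceedings of the Conference on Learning Theory, 2015.
13. Li, T., and Zhang, R., *Quantum Speedups of Optimizing Approximately Convex Functions with Applications to Logarithmic Regret Stochastic Convex Bandits*, Advances in Neural Information Processing Systems, Vol. 35, 2022.
14. Risteski, A., and Li, Y., *Algorithms and Matching Lower Bounds for Approximately-Convex Optimization*, Advances in Neural Information Processing Systems, Vol. 29, 2016.
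15. Lattimore, T., and György, A., *A Second-Order Method for Stochastic Bandit Convex Optimisation*, Proceedings of the Conference on Learning Theory, 2023.
16. Fokkema, H., van der Hoeven, D., Lattimore, T., and Mayo, J. J., *Online Newton Method for Bandit Convex Optimisation*, Proceedings of the Conference on Learning Theory, 2024.
17. Lee, Y. T., Sidford, A., and Vempala, S. S., *Efficient Convex Optimization with Membership Oracles*, Proceedings of the Conference on Learning Theory, 2018.
18. Scheinberg, K., and Xiong, Z., *Function-Free Optimization via Comparison Oracles*, Preprint, arXiv:2604.26867, 2026.
19. Borell, C., *The Brunn–Minkowski Inequality in Gauss Space*, Inventiones Mathematicae, Vol. 30, pp. 207–216, 1975.
20. Ehrhard, A., *Symétrisation dans l'Espace de Gauss*, Mathematica Scandinavica, Vol. 53, pp. 281–301, 1983.
21. Prékopa, A., *On Logarithmic Concave Measures and Functions*, Acta Scientiarum Mathematicarum (Szeged), Vol. 34, pp. 335–343, 1973.
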